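# Accelerated convex minimization without oscillation: an inertial projection algorithm and lower bounds for deterministic methods

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine the cost of removing oscillations from accelerated methods for minimizing a convex function with $L$-Lipschitz gradient over a closed convex set. The constant $L$ and a bound $R$ on the initial distance to the solution set are assumed known. We construct an inertial projection algorithm whose iterates never move away from any solution, and which evaluates the function only within distance $\rho\le R$ of the current iterate. For $\varepsilon\le L\rho^2$ it reaches objective error $\varepsilon$ with $O\big((R/\rho)^{1/4}\sqrt{LR^2/\varepsilon}\big)$ oracle calls. In an infinite-dimensional Hilbert space, no deterministic method with these two properties has a better order, even without constraints. For larger $\varepsilon$ we find the complexity up to a cubed logarithm. If instead the squared distance from the evaluation points to a solution may rise by $\delta R^2$, the optimal deterministic complexity is of order $\delta^{-1/8}\sqrt{LR^2/\varepsilon}$ for $\varepsilon\le\delta^4LR^2$. In particular, every deterministic method with Nesterov's rate oscillates by a fixed fraction of $R^2$ on some problem.

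**KEYWORDS** Inertial method; Fejér monotonicity; oracle complexity; gradient flow; variational inequality; signal processing

**MATHEMATICS SUBJECT CLASSIFICATIONS** 90C25; 90C60; 47J25; 65K15

## 1. Introduction

This paper asks how much acceleration survives when the error of an inertial method is not allowed to oscillate. Let $C$ be a nonempty closed convex set in a real Hilbert space $\mathcal H$, and fix $x_0\in C$. For a differentiable convex function $f:\mathcal H\to\mathbb R$, consider the problem

$$\text{find } z\in C \text{ such that } \langle\nabla f(z),u-z\rangle\ge0\quad\forall u\in C. \tag{VIP}$$

Its solution set $\Omega$ consists of the minimizers of $f$ on $C$, and $f^*$ denotes the minimum value. We write $f\in\mathcal F(L,R)$ if $\nabla f$ is $L$-Lipschitz, $\Omega\neq\emptyset$, and $\operatorname{dist}(x_0,\Omega)\le R$.

The gradient projection method is Fejér monotone: its distance to each solution never increases. Its objective error after $N$ steps is $O(LR^2/N)$. Nesterov's method [2] and FISTA [3] improve this to $O(LR^2/N^2)$ but lose the monotonicity. Tan and Li [1] met the same effect when they applied their inertial projection and contraction algorithms to the LASSO, which is an instance of (VIP). The mean squared error oscillates, and in [1, Remark 5.2] they ask how this can be reduced.

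Several partial remedies are known. Monotone FISTA [4] controls objective values rather than distances. Adaptive restarts [5,6] damp oscillations in practice. Alternated inertia recovers monotonicity properties along every second iterate [7,8]. Conjugate gradients reduce the distance to the solution at each step for unconstrained quadratics [9]. Restarted schemes can have monotone distances at their outer iterations; see [10] for a recent example.

The last remedy shows that the question needs care. The final point of a FISTA run is no farther from any solution than its starting point. One can therefore hide all oscillation by not reporting the intermediate points. To exclude this, we tie the reported iterate $x_n$ to the point $w_n$ at which $f$ is evaluated, and require $\|w_n-x_n\|\le\rho$. This condition is modelled on the safeguard $\tau_n\|x_n-x_{n-1}\|\le\epsilon_n$ that limits the inertial term in [1].

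Put $Q=LR^2/\varepsilon\ge1$ and $P=R/\rho\ge1$. The results are as follows.

1. Given $L$ and $R$, there is an exactly Fejér monotone algorithm with $\|w_n-x_n\|\le\rho$ that reaches error $\varepsilon$ in $O(P^{1/4}Q^{1/2}+P\log^3(2Q))$ iterations. Each iteration uses one oracle call and one projection (Theorem 3.1).
2. A variant reports every evaluation point. Its squared distance to any solution within $R$ of $x_0$ never rises by more than $\delta R^2$, and it needs $O(\delta^{-1/8}Q^{1/2}+\delta^{-2})$ calls (Theorem 3.2).
3. When $C=\mathcal H$ is infinite-dimensional, the leading terms of both bounds are optimal among deterministic methods. No restriction is placed on memory, step sizes or search directions (Theorem 3.3 and Corollary 3.1).
4. In the same setting, the evaluation points of every deterministic method with rate $O(LR^2/N^2)$ oscillate by a fixed fraction of $R^2$ on some problem (Corollary 4.1).

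The algorithm borrows aggregated minorants and serious and null steps from bundle methods [11]; accelerated bundle-level methods appear in [12]. The lower bound uses a resisting oracle [13] and a smoothed maximum, as in [14]. Its main step is to show that a method with little oscillation must follow the gradient flow. This is related in spirit to self-contracted curves [15], and to arguments that range over all minimizers consistent with the observed data [16]. To our knowledge, the trade-offs above have not been obtained in the literature on smooth convex minimization.

Section 2 fixes the model and recalls standard tools. Section 3 contains the algorithm and the lower bound. Section 4 gives two applications, and Section 5 concludes.

## 2. Preliminaries

We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, and $a\asymp b$ if also $b\lesssim a$. The metric projection onto $C$ is $P_C$.

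A *deterministic method with $N$ calls* knows $C,x_0,L,R$. For $n=0,\dots,N-1$ it chooses $w_n\in\mathcal H$, receives $(f(w_n),\nabla f(w_n))$, and chooses $x_{n+1}\in\mathcal H$. All choices are arbitrary functions of the answers received so far. A method that stops early repeats its last point. The method is said to:

1. be *$\varepsilon$-accurate* if $x_N\in C$ and $f(x_N)-f^*\le\varepsilon$;
2. have *radius $\rho$* if $\|w_n-x_n\|\le\rho$ for all $n$;
3. be *Fejér monotone* if $\|x_{n+1}-z\|\le\|x_n-z\|$ for all $n$ and all $z\in\Omega$;
4. have *amplitude $a$* if $\|x_n-z\|^2\le\|x_m-z\|^2+a$ whenever $m\le n$, $z\in\Omega$ and $\|z-x_0\|\le R$.

Unless stated otherwise, each property is required for every $f\in\mathcal F(L,R)$. Dividing $f$ and $\varepsilon$ by $L$, we take $L=1$ in all lemmas, algorithms and proofs.

**Lemma 2.1:** *For $w,s\in\mathcal H$ put*

$$p=P_C(w+s-\nabla f(w)),\qquad \Delta=w-p,$$

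$$\hat v=f(w)-\langle\nabla f(w),\Delta\rangle+\tfrac12\|\Delta\|^2,\qquad \hat\ell(u)=\hat v-\tfrac12\|\Delta\|^2+\langle s+\Delta,u-p\rangle .$$

*Then $f(p)\le\hat v$, and $\hat\ell\le f$ on $C$.*

**Proof:** The first claim is the descent lemma. For $u\in C$, the projection inequality gives $\langle s+\Delta-\nabla f(w),u-p\rangle\le0$. Hence $\hat\ell(u)\le f(w)+\langle\nabla f(w),u-w\rangle\le f(u)$. ■

**Lemma 2.2 ([17, Chapter 10]):** *The gradient projection sequence $u_0=x_0$, $u_{k+1}=P_C(u_k-\nabla f(u_k))$ is Fejér monotone. It satisfies $\|u_k-u_{k+1}\|\le2R/(k+1)$ and, for $k\ge1$, $f(u_k)-f^*\le R^2/(2k)$.*

FISTA started at $a\in C$ sets $u_0=\zeta_0=a$, $t_0=0$, $t_{k+1}=(1+\sqrt{1+4t_k^2})/2$, and

$$w=u_k+\frac{\zeta_k-u_k}{t_{k+1}},\qquad u_{k+1}=P_C(w-\nabla f(w)),\qquad \zeta_{k+1}=u_k+t_{k+1}(u_{k+1}-u_k).$$

Both $u_k$ and this $w$ are convex combinations of $\zeta_0,\dots,\zeta_k$. Moreover, $(k+1)/2\le t_k\le k$ for $k\ge1$.

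**Lemma 2.3 (cf. [3]):** *For every $u\in C$,*

$$2t_k^2\big(f(u_k)-f(u)\big)+\|\zeta_k-u\|^2\le\|a-u\|^2 .$$

*In particular, $\|u_k-z\|\le\|a-z\|$ for every $z\in\Omega$.*

**Proof:** Lemma 2.1 with $s=0$ gives $2f(u_{k+1})\le2f(u')+\|w-u'\|^2-\|u_{k+1}-u'\|^2$ for $u'\in C$. Take $u'=u_k+(u-u_k)/t_{k+1}$ and multiply by $t_{k+1}^2$. Convexity and $t_{k+1}^2-t_{k+1}=t_k^2$ show that the left side of the claimed inequality is nonincreasing in $k$. ■

**Lemma 2.4 ([18,19]):** *Let $\varphi:\mathcal H\to\mathbb R$ be convex and continuous.*

(i) *The Moreau envelope $f(w)=\min_y\{\varphi(y)+\frac12\|w-y\|^2\}$ is convex and has the same minimizers and infimum as $\varphi$. If $y=\operatorname{prox}_\varphi(w)$ attains this minimum, then $\nabla f(w)=w-y\in\partial\varphi(y)$. The map $\nabla f$ is $1$-Lipschitz.*

(ii) *From every initial point there is a Lipschitz curve $z(t)$, $t\ge 0$, with $-z'(t)\in\partial\varphi(z(t))$ almost everywhere. It satisfies $\|z'(t)\|\le\operatorname{dist}(0,\partial\varphi(z(0)))$ and $\frac{d}{dt}\varphi(z(t))=-\|z'(t)\|^2$ almost everywhere.*

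**Lemma 2.5 ([13,20]):** *If $C=\mathcal H$ is infinite-dimensional, every $\varepsilon$-accurate deterministic method satisfies $N+1\gtrsim Q^{1/2}$.*

## 3. Main results

The following conditions are in force throughout this section.

(C1) $f\in\mathcal F(L,R)$, and $L$ and $R$ are known.

(C2) $0<\rho\le R$ and $0<\varepsilon\le LR^2$.

### 3.1. A Fejér monotone inertial projection algorithm

A *state* is a triple $(y,v,\ell)$ consisting of a *centre* $y\in C$, a number $v\ge f(y)$, and an affine function $\ell$ with $\ell\le f$ on $C$. Its *slope* and *gap* are

$$s=\nabla\ell,\qquad e=v-\ell(y)\ge0 .$$

Since $\ell(z)\le f^*$ for $z\in\Omega$, every state satisfies

$$v-f^*\le e+\|s\|\,\|y-z\|. \tag{1}$$

By Lemma 2.1, the following step maps states to states.

---

**Algorithm 3.1** The inertial step with parameter $\sigma\ge1$

**Step 1.** Put $w=y-\sigma s$ and call the oracle at $w$. Compute $p,\Delta,\hat v,\hat\ell$ as in Lemma 2.1, and put $d=\hat v-\ell(p)\ge0$.

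**Step 2.** Put $\ell^+=(1-\theta)\ell+\theta\hat\ell$, where $\theta=1/(4\sigma)$.

**Step 3.** In a *serious* step put $(y^+,v^+)=(p,\hat v)$. In a *null* step put $(y^+,v^+)=(y,v)$.

---

With each serious step we associate the increasing affine function

$$q(c)=2\sigma(d-\hat v+c)+\|\Delta\|^2,\qquad c\in\mathbb R.$$

The main algorithm maintains a point $x$ in addition to the state. The iterate $x_n$ is the value of $x$ after $n$ oracle calls.

---

**Algorithm 3.2** The Fejér monotone inertial projection algorithm

**Initialization:** Choose $\bar S\in(0,\infty]$ and put

$$r_k=\frac{10^{-4}\rho}{(k+1)^2},\qquad S_k=\frac{2^k\varepsilon}{4R}.$$

Let $J$ be the largest $k\ge0$ with $S_k\le\min\{r_k/100,\bar S\}$. If there is none, apply $\lceil Q/2\rceil$ gradient projection steps to $x=x_0$ and stop.

**Step 1.** Apply gradient projection steps to $x=x_0$ until one has length at most $S_J$. Take as state the triple $(p,\hat v,\hat\ell)$ that Lemma 2.1, with $s=0$, gives for this last step. Thus $x=y$.

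**Step 2.** For $k=J,J-1,\dots,0$, perform *phase $k$*. With $r=r_k$ and $S=S_k$, it has two stages.

(a) Put $\sigma=\sqrt{r/S}$. While $e>rS/8$, make serious steps.

(b) Put $\sigma=\min\{r/(10S),\,(rR)^{1/4}S^{-1/2}\}$. While $\|s\|>S/2$, make a step. It is serious if

$$d\le\max\{e,\,rS/8\}\quad\text{and}\quad\hat v\le v-\tfrac12\sigma\|s\|^2, \tag{2}$$

and null otherwise.

After each serious step of either stage, let $c$ be the smallest value of $v$ so far. Set $x:=y$ if

$$\sum q(c)\le0, \tag{3}$$

where the sum runs over the serious steps made since $x$ was last set.

**Step 3.** Put $D=\|x-y\|$. Keeping $x$ fixed, run $\max\{1,\lfloor2D/\sqrt\varepsilon\rfloor\}$ steps of FISTA from $a=x$. Replace $x$ by the result.

---

**Remark 3.1:** (i) After a serious step, the next evaluation point for the same $\sigma$ is $y^++(y^+-y)+\frac34\Delta$. This is an inertial extrapolation with a correction term. A null step turns the momentum without moving the centre.

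(ii) The sum in (3) is affine in $c$, so it can be stored in two scalars. The algorithm keeps only a fixed number of vectors.

The analysis rests on the quantity

$$W=2\sigma^2\|s\|^2+e .$$

We also put $d'=v-\hat\ell(y)\ge0$.

**Lemma 3.1:** *A serious step satisfies*

$$e^+=(1-\theta)d+\tfrac\theta2\|\Delta\|^2,\qquad W-W^+\ge\theta d+\tfrac14\|\Delta\|^2, \tag{4}$$

$$\|y^+-z\|^2\le\|y-z\|^2+q(f^*)\qquad\forall z\in\Omega. \tag{5}$$

*A null step satisfies*

$$e^+=(1-\theta)e+\theta d',\qquad W-W^+=\theta d+(1-\theta)(d-e+d')+\tfrac38\|\Delta\|^2. \tag{6}$$

**Proof:** The formulas for $e^+$ follow from the definitions. Since $y-p=\sigma s+\Delta$,

$$d+d'=e+\tfrac12\|\Delta\|^2-\langle\Delta,y-p\rangle=e-\sigma\langle s,\Delta\rangle-\tfrac12\|\Delta\|^2 .$$

Since $s^+=s+\theta\Delta$,

$$2\sigma^2\big(\|s^+\|^2-\|s\|^2\big)=\sigma\langle s,\Delta\rangle+\tfrac18\|\Delta\|^2 .$$

Together these give $W-W^+=d+d'+\frac38\|\Delta\|^2-e^+$. Substituting $e^+$ and using $\theta\le1/4$ proves (4) and (6).

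For (5), consider the affine function $\Lambda=(\sigma-1)\ell+\hat\ell$. Its gradient is $y-p$. Moreover, $\Lambda(z)\le\sigma f^*$ and $\Lambda(p)\ge\sigma(\hat v-d)-\frac12\|\Delta\|^2$. Therefore

$$\|p-z\|^2-\|y-z\|^2\le2\langle y-p,z-p\rangle=2\big(\Lambda(z)-\Lambda(p)\big)\le q(f^*).\qquad■$$

**Lemma 3.2:** *Every phase is finite and begins with $\|s\|\le S$ and $e\le rS/2$. Moreover:*

(i) *Throughout the phase, $\sigma S\le r/10$ and $\|s\|\le1.2S$. Each serious step moves the centre by at most $5\sigma S$. The serious steps of each stage satisfy $\sum\|\Delta\|^2\le r^2/10$.*

(ii) *Stage (a) has at most $81\sigma$ steps, and they satisfy $\sum2\sigma d\le20r^2$.*

(iii) *Throughout stage (b), including its end, $e\le rS/4$. This stage has at most $80\sigma^3S/r$ null steps.*

**Proof:** After Step 1 we have $\|s\|\le S_J$ and $e\le S_J^2/2\le r_JS_J/2$. We argue by induction over the phases. Since $100S\le r\le R$, both stages satisfy

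$$10\le\sqrt{r/S}\le\sigma\le r/(10S).$$

We first show that every null step satisfies

$$W-W^+\ge\frac{rS}{32\sigma}+\frac{d'}2. \tag{7}$$

If the first test in (2) fails, then $d>e$ and $d>rS/8$, so (7) follows from (6). Suppose the second test fails. The identity $\hat v-v=d-e-\sigma\|s\|^2-\langle s,\Delta\rangle$ gives

$$d-e>\tfrac\sigma2\|s\|^2+\langle s,\Delta\rangle\ge\big(\tfrac\sigma2-1\big)\|s\|^2-\tfrac14\|\Delta\|^2 .$$

As $\sigma\ge10$ and $\|s\|>S/2$, equation (6) yields $W-W^+\ge\sigma S^2/16+d'/2$. This implies (7), because $\sigma^2\ge r/S$.

Thus $W$ is nonincreasing within each stage. At the start of the phase, $W/\sigma^2\le\frac52S^2$. The quotient $W/\sigma^2=2\|s\|^2+e/\sigma^2$ does not increase when $\sigma$ is raised for stage (b). Hence

$$W\le\tfrac52\sigma^2S^2 \tag{8}$$

throughout the phase. This gives $\|s\|\le1.2S$. By (4), the serious steps of a stage satisfy $\sum\|\Delta\|^2\le10\sigma^2S^2\le r^2/10$. For each of them, $\|y-p\|\le\sigma\|s\|+\|\Delta\|\le5\sigma S$. This proves (i).

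In stage (a), inequality (8) reads $W\le\frac52rS$, and (4) gives $W-W^+\ge\theta e^+$. Every step except the last has $e^+>rS/8$, so there are at most $80\sigma+1\le81\sigma$ steps. Also $\sum2\sigma d=8\sigma^2\sum\theta d\le20r^2$. This proves (ii).

In stage (b), relations (2), (4), (6) and (7) show that both kinds of step satisfy

$$e^+\le\max\{e,rS/8\}+2\theta(W-W^+).$$

The stage starts with $e\le rS/8$. By (8), therefore, $e\le rS/8+\frac54\sigma S^2\le rS/4$ at all times. The bound on null steps follows from (7) and (8). This proves (iii).

Each serious step of stage (b) lowers $v\ge f^*$ by at least $\sigma S^2/8$, so the stage is finite. It ends with $\|s\|\le S/2$ and $e\le rS/4$. Since $S_{k-1}=S/2$ and $r_{k-1}\ge r$, the next phase begins as claimed. ■

The next lemma shows that the centres are almost Fejér monotone, and that test (3) succeeds before they travel far.

**Lemma 3.3:** (i) *If the centre $y'$ occurs after the centre $y$, then $\|y'-z\|^2\le\|y-z\|^2+30r_0^2$ for all $z\in\Omega$.*

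(ii) *At every oracle call of Step 2, and at its end, $\|y-x\|\le\rho/10$.*

**Proof:** Fix a moment in Step 2, and let $c$ be at most every value of $v$ so far. Consider the serious steps made so far in phase $k$. In stage (a), $q(c)\le2\sigma d+\|\Delta\|^2$.

In stage (b), put $\alpha=\sigma S\le r/10$ and number these steps backwards by $i=0,1,\dots$. By (2) and Lemma 3.2(iii), step $i$ has $d\le rS/4$ and $\hat v-c\ge i\sigma S^2/8$. Hence

$$q(c)\le\Big(\frac{\alpha r}2-\frac{i\alpha^2}4\Big)+\|\Delta\|^2. \tag{9}$$

The positive values of the bracket sum to at most $(2r/\alpha+1)\alpha r/2\le1.05r^2$. Adding the bounds of Lemma 3.2(i)–(ii), the positive parts of $q(c)$ in phase $k$ sum to at most $22r_k^2$. Put $\beta_k=r_0(k+1)^{-3/2}\ge r_k$. Phase $k$ and all earlier phases then contribute at most

$$22\sum_{j\ge k}r_j^2\le30\beta_k^2 .$$

Taking $c=f^*$ and summing (5) proves (i).

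For (ii), call a serious step *pending* if it was made after $x$ was last set. Suppose $n\ge1$ pending steps belong to stage (b) of phase $k$. Test (3) failed after the last of them. Keep the brackets in (9) for these $n$ steps, and bound all other terms as above. With $X=n\alpha$ this gives

$$0<30\beta_k^2+\frac{Xr}2-\frac{X(X-\alpha)}8 .$$

Thus $X^2<240\beta_k^2+4.1\beta_kX$, and so $X<18\beta_k$. By Lemma 3.2(i), these steps move the centre by at most $90\beta_k$ in total.

Stage (a) of phase $k$ moves the centre by at most $81\sigma\cdot5\sigma S=405r_k$. Consequently

$$\|y-x\|\le\sum_{k\ge0}(405r_k+90\beta_k)\le1000r_0=\rho/10 .\qquad■$$

**Theorem 3.1:** *Under (C1) and (C2), Algorithm 3.2 is $\varepsilon$-accurate, is Fejér monotone, and has radius $\rho$. With $\bar S=\infty$, its number of oracle calls satisfies*

$$N\lesssim P^{1/4}Q^{1/2}+P\log^3(2Q).$$

**Proof:** We prove the count for general $\bar S$, with the additional term $R/\bar S$. If $J$ does not exist, then $Q=R/(4S_0)\lesssim P+R/\bar S$, and Lemma 2.2 gives all claims. Assume that $J$ exists.

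*Fejér monotonicity.* Steps 1 and 3 are covered by Lemmas 2.2 and 2.3. In (3) we have $c\ge f^*$, so a successful test implies $\sum q(f^*)\le0$. Summing (5) gives $\|y-z\|\le\|x-z\|$ for all $z\in\Omega$.

*Accuracy.* Let $z\in\Omega$ satisfy $\|z-x_0\|\le R$. By Lemmas 2.2 and 3.3(i), all centres satisfy $\|y-z\|\le2R$. At the end of Step 2, inequality (1) gives

$$f(y)-f^*\le r_0S_0/4+S_0R\le\varepsilon/2. \tag{10}$$

Let $K$ be the number of steps in Step 3. Then $t_K\ge(K+1)/2\ge D/\sqrt\varepsilon$. Lemma 2.3 with $u=y$ yields $f(u_K)\le f(y)+\varepsilon/2\le f^*+\varepsilon$.

*Radius.* In Step 1, $w=x$. In Step 2, $\|w-x\|\le\sigma\|s\|+\rho/10\le\rho$. In Step 3, for $k<K$, Lemma 2.3 and (10) give $\|\zeta_k-y\|^2\le D^2+t_k^2\varepsilon\le5D^2$. Hence $\|w-x\|\le(1+\sqrt5)D\le\rho$.

*Number of calls.* We have $2^J\le Q$. By the maximality of $J$, Step 1 takes at most

$$1+2R/S_J\lesssim P(J+2)^2+R/\bar S$$

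calls. Step 3 takes $O(Q^{1/2})$ calls.

For phase $k$, put $T_k=(R/r_k)^{1/4}(R/S_k)^{1/2}$. Stage (a) takes at most $81T_k$ calls, and stage (b) has at most $80T_k$ null steps. By (1), stage (b) starts with $v-f^*\le3SR$. Each of its serious steps lowers $v$ by at least $\sigma S^2/8$, so their number is at most

$$\frac{24R}{\sigma S}\le\frac{240R}{r_k}+24T_k .$$

Finally,

$$\sum_{k=0}^JT_k\lesssim P^{1/4}Q^{1/2}\sum_{k\ge0}(k+1)^{1/2}2^{-k/2}\lesssim P^{1/4}Q^{1/2},\qquad\sum_{k=0}^J\frac R{r_k}\lesssim P(J+1)^3 .\qquad■$$

The same construction controls the oscillation of the evaluation points themselves.

**Theorem 3.2:** *Suppose that (C1) holds, $0<\varepsilon\le LR^2$ and $0<\delta\le1$. There is an $\varepsilon$-accurate deterministic method with radius $0$ and amplitude $\delta R^2$ for which*

$$N\lesssim\delta^{-1/8}Q^{1/2}+\delta^{-2}.$$

**Proof:** Run Algorithm 3.2 with $\rho=\sqrt\delta R$ and $\bar S=\delta^2R/600$, omitting Step 3. If $J$ does not exist, the proof of Theorem 3.1 already gives the result. Otherwise take as iterates the evaluation points, followed by the last centre. Accuracy is (10). The count follows from the preceding proof, because $P\log^3(2Q)\lesssim P^4+Q^{1/2}$.

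Let $z\in\Omega$ with $\|z-x_0\|\le R$. In Step 2,

$$\|w-y\|=\sigma\|s\|\le1.2\sqrt{R\bar S}\le\delta R/20 .$$

Since $\|y-z\|\le2R$, the numbers $\|w-z\|^2$ and $\|y-z\|^2$ differ by at most $\delta R^2/4$. Step 1 is Fejér monotone, so Lemma 3.3(i) bounds the amplitude by $30r_0^2+\delta R^2/2\le\delta R^2$. ■

### 3.2. The lower bound

**Theorem 3.3:** *Let $C=\mathcal H$ be infinite-dimensional, and let (C2) hold. Suppose that a deterministic method with $N$ calls is $\varepsilon$-accurate and has radius $\rho$. Suppose also that it has amplitude $\rho^2$ on every $f\in\mathcal F(L,R)$ with a unique minimizer. Then*

$$N+1\ge c_0\min\big\{Q,\;P+P^{1/4}Q^{1/2}\big\},$$

*where $c_0\in(0,1]$ is an absolute constant.*

Fix such a method for the rest of this subsection. After translation and scaling, $x_0=0$, $L=1$ and $R=2$. Put $\gamma=2\varepsilon$.

We run the method on Moreau envelopes of continuous convex functions $\varphi$. Put $w_N=x_N$ and $y_n=\operatorname{prox}_\varphi(w_n)$ for $0\le n\le N$. The first lemma says that the method must treat every point below its best observed level as a possible solution.

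**Lemma 3.4:** *Suppose $n\le N$, $\|z\|\le2$, and $\varphi(z)<\varphi(y_i)$ for all $i<n$. Then*

$$\|x_n-z\|^2\le\|x_m-z\|^2+\rho^2\qquad\text{for all }m\le n.$$

**Proof:** Put $\tilde\varphi(u)=\max\{\varphi(u),\,\varphi(z)+\alpha\|u-z\|\}$. Choose $\alpha>0$ so small that $\tilde\varphi(y_i)=\varphi(y_i)$ for all $i<n$. Since $\tilde\varphi\ge\varphi$, the two envelopes have the same values and gradients at $w_0,\dots,w_{n-1}$. The method therefore produces the same $x_0,\dots,x_n$ for both. The envelope of $\tilde\varphi$ belongs to $\mathcal F(1,2)$ and has the unique minimizer $z$. ■

Fix a unit vector $a_0$ and write $\pi(u)=\langle a_0,u\rangle$.

**Lemma 3.5:** *We have $N+1\gtrsim1/(\rho+\gamma)$.*

**Proof:** We may assume $K=\lfloor1/(\rho+\gamma)\rfloor\ge1$. Put $\tau=1/K$ and take $\varphi(u)=\gamma|2-\pi(u)|$. Then $\|x_n-y_n\|\le\rho+\gamma\le\tau$. Accuracy gives $\pi(y_N)\ge1$.

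For $0\le j\le K$, let $n_j$ be the first index with $\pi(y_{n_j})\ge j\tau$. Put

$$b_j=\pi(y_{n_j})-j\tau\ge0,\qquad D_j=\|x_{n_j}-j\tau a_0\|.$$

Lemma 3.4 gives $D_0^2\le\rho^2$ and

$$D_{j+1}^2\le\|x_{n_j}-(j+1)\tau a_0\|^2+\rho^2\le D_j^2-2\tau b_j+4\tau^2 .$$

Summing yields $\sum_{j<K}b_j\le\frac52K\tau$. Thus at least $K/2$ indices $j$ have $b_j\le5\tau$. At most six of them share the same $n_j$, so $N+1\ge K/12$. ■

We now build a function whose gradient flow is expensive to follow. Assume

$$\rho\le10^{-5},\qquad\gamma\le10^{-5}\rho, \tag{11}$$

and define

$$M=\Big\lfloor\frac1{300\sqrt\rho}\Big\rfloor,\qquad h=\frac1M,\qquad K=\Big\lfloor\frac13\sqrt{h/\gamma}\Big\rfloor,\qquad B=\frac{\gamma h^2}{16},\qquad\eta=\sqrt{B/K}.$$

By (11), these numbers satisfy

$$300\sqrt\rho\le h\le600\sqrt\rho,\qquad\frac h{36\gamma}\le K^2\le\frac h{9\gamma},\qquad2\gamma+\eta\le\rho. \tag{12}$$

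Let $a_{ki}$, for $1\le k\le M$ and $1\le i\le K$, be orthonormal vectors orthogonal to $a_0$. They will be chosen in Lemma 3.6. Put $\pi_k=(k-\frac12)h$ and $b_i=B+(i-1)\eta^2\in[B,2B)$, and define

$$\psi_0(u)=\frac\gamma2\big(2-\pi(u)\big)^2,$$

$$\psi_{ki}(u)=\psi_0(u)-\frac\gamma2\big(\pi(u)-\pi_k\big)^2+b_i-\eta\langle a_{ki},u\rangle,$$

$$\varphi=\max\Big\{\psi_0,\ \max_{k,i}\psi_{ki}\Big\}.$$

Each $\psi_{ki}$ is affine, with gradient $-\gamma(2-\pi_k)a_0-\eta a_{ki}$. These pieces can be pictured as pegs standing slightly above the floor $\psi_0$. The flow presses all of them down, whereas an oracle call discovers at most one.

A piece is *active* at $u$ if it attains the maximum there. Subgradients of $\varphi$ are the convex combinations of the active gradients, and we denote the weight of $\psi_{ki}$ by $\mu_{ki}$. Comparison with $\psi_0$ gives

$$\psi_{ki}\text{ active at }u,\ \ \langle a_{ki},u\rangle\ge0\quad\Longrightarrow\quad|\pi(u)-\pi_k|<\frac h2,\ \ \eta\langle a_{ki},u\rangle<2B. \tag{13}$$

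In particular, only $\psi_0$ is active at $0$ and at $2a_0$. Hence $\varphi(0)=2\gamma$ and $\min\varphi=\varphi(2a_0)=0$. The envelope of $\varphi$ therefore belongs to $\mathcal F(1,2)$.

**Lemma 3.6:** *The vectors $a_{ki}$ can be chosen so that at least $MK-N$ of them are orthogonal to all of $x_0,\dots,x_N$.*

**Proof:** We assign the vectors during the run. Each newly assigned vector is taken orthogonal to $a_0$, to the vectors already assigned, and to all evaluation points so far.

At an evaluation point $w$, the coordinates of $w$ along unassigned vectors are therefore zero. Thus all coordinates of $w$ along $a_0$ and the $a_{ki}$ are determined. They determine the envelope value, the corresponding coordinates of $y=\operatorname{prox}_\varphi(w)$, and the weights $\mu_{ki}$ of $w-y$. To return the gradient $w-y$, we need only assign the vectors with positive weight.

For an unassigned index, $\langle a_{ki},y\rangle=\eta\mu_{ki}\ge0$. By (13), all unassigned indices with positive weight have the same $k$. If $(k,i)$ and $(k,j)$ were two of them, both pieces would be active, so

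$$b_i-\eta^2\mu_{ki}=b_j-\eta^2\mu_{kj}.$$

This gives $|\mu_{ki}-\mu_{kj}|\ge1$, which is impossible for two positive weights with sum at most one.

Each call therefore assigns at most one vector. At the end, choose the remaining vectors orthogonal also to all iterates. Every answer given is correct for the resulting function. ■

Fix this choice. Let $z(t)$ be the flow of Lemma 2.4(ii) with $z(0)=0$, so that $\|z'\|\le2\gamma$. While $\pi(z)\in[0,1]$, its derivative lies in $[\gamma,2\gamma]$. Hence $\pi(z(T))=1$ at a first time $T\le1/\gamma$, and $\|z(t)\|\le2$ on $[0,T]$.

**Lemma 3.7:** *For all $k$ and $i$, $\langle a_{ki},z(T)\rangle^2\ge BK/4$.*

**Proof:** Put $z_{ki}=\langle a_{ki},z\rangle$. Almost everywhere, $z_{ki}'=\eta\mu_{ki}\ge0$. By (13), $0\le z_{ki}\le2B/\eta$ at all times.

Fix $k$. The flow spends time at least $h/(4\gamma)$ in the slab $|\pi(z)-\pi_k|\le h/4$. By (13), no piece with a different first index is active there. If $\psi_0$ were inactive throughout the crossing, then $\sum_iz_{ki}$ would grow at rate $\eta$, and

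$$\frac{\eta h}{4\gamma}\le\frac{2KB}\eta=2K^2\eta .$$

This contradicts (12). Thus $\psi_0$ is active at some moment of the crossing. At that moment, for every $i$,

$$\eta z_{ki}\ge b_i-\frac{\gamma h^2}{32}\ge\frac B2 .$$

The coordinates are nondecreasing, and $B^2/(4\eta^2)=BK/4$. ■

**Lemma 3.8:** *There is $n\le N$ with $\|x_n-z(T)\|^2\le19\rho$.*

**Proof:** For $t\in[0,T]$, accuracy gives $\varphi(y_N)\le\varepsilon=\gamma/2\le\varphi(z(t))$. We may therefore define

$$n(t)=\min\{n:\varphi(y_n)\le\varphi(z(t))\},\qquad D(t)=\|x_{n(t)}-z(t)\| .$$

The function $n(t)$ is nondecreasing. Lemma 3.4 gives $D(0)^2\le\rho^2$ and

$$D(t')^2\le\|x_{n(t)}-z(t')\|^2+\rho^2\qquad(t\le t'). \tag{14}$$

Fix $t$, and write $x=x_{n(t)}$ and $y=y_{n(t)}$. Since $\psi_0(y)\le\varphi(y)\le2\gamma$, all subgradients at $y$ have norm at most $2\gamma+\eta\le\rho$. Hence $\|x-y\|\le2\rho$.

For almost every $t'>t$, the subgradient inequality at $z(t')$ gives

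$$\begin{aligned}\frac12\frac d{dt'}\|x-z(t')\|^2&=\langle-z'(t'),x-y\rangle+\langle-z'(t'),y-z(t')\rangle\\&\le4\gamma\rho+\varphi(z(t))-\varphi(z(t'))\\&\le4\gamma\rho+4\gamma^2(t'-t).\end{aligned}$$

If $2\gamma(t'-t)\le\rho$, integration and (14) yield $D(t')^2\le D(t)^2+6\rho^2$. Dividing $[0,T]$ into $\lceil2/\rho\rceil$ equal intervals, we obtain

$$D(T)^2\le\rho^2+6\rho^2\lceil2/\rho\rceil\le19\rho .\qquad■$$

**Proof of Theorem 3.3:** If $\gamma>10^{-5}\rho$, Lemma 3.5 gives $N+1\gtrsim Q$. Otherwise it gives $N+1\gtrsim P$, and it remains to prove $N+1\gtrsim P^{1/4}Q^{1/2}$. For $\rho>10^{-5}$ this follows from Lemma 2.5, so assume (11).

Suppose that $N\le MK/2$. By Lemmas 3.6 and 3.7 and by (12), every iterate satisfies

$$\|x_n-z(T)\|^2\ge\frac{MK}2\cdot\frac{BK}4=\frac{\gamma hK^2}{128}\ge\frac{h^2}{4608}>19\rho .$$

This contradicts Lemma 3.8. Therefore

$$N>\frac{MK}2\ge\frac1{12\sqrt{h\gamma}}\gtrsim\rho^{-1/4}\varepsilon^{-1/2}.\qquad■$$

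**Corollary 3.1:** *Let $C=\mathcal H$ be infinite-dimensional, let (C2) hold, and let $0<\delta\le1$. Consider $\varepsilon$-accurate deterministic methods.*

(i) *Let $N_F$ be the least number of calls of a Fejér monotone method with radius $\rho$. If $\varepsilon\le L\rho^2$, then*

$$N_F+1\asymp(R/\rho)^{1/4}\sqrt{LR^2/\varepsilon}.$$

*In general, $N_F+1$ equals $\min\{Q,P+P^{1/4}Q^{1/2}\}$ up to a factor $O(\log^3(2Q))$.*

(ii) *Let $N_A$ be the least number of calls of a method with radius $0$ and amplitude $\delta R^2$. If $\varepsilon\le\delta^4LR^2$, then*

$$N_A+1\asymp\delta^{-1/8}\sqrt{LR^2/\varepsilon}.$$

**Proof:** Part (i) combines Theorems 3.1 and 3.3 with Lemma 2.2. If $Q\ge P^2$, then

$$P\log^3(2Q)\le P^{1/4}Q^{3/8}\log^3(2Q)\lesssim P^{1/4}Q^{1/2}\le Q .$$

Part (ii) combines Theorem 3.2 with Theorem 3.3 for $\rho=\sqrt\delta R$, using $\delta^{-2}\le Q^{1/2}$. ■

**Remark 3.2:** Suppose the radius is $R/N$, so that the extrapolation lengths sum to at most $R$. Theorem 3.3 then shows that the worst-case error of a deterministic Fejér monotone method is at least of order $LR^2/N^{3/2}$. Conversely, Theorem 3.1 with $P=Q^{2/3}$ uses $O(Q^{2/3}\log^3(2Q))$ calls. Up to logarithmic factors in the radius and the rate, the best exponent in this regime is $3/2$.

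## 4. Two applications

### 4.1. Oscillation of optimal methods

The following consequence assumes nothing about how a method chooses its points after the first.

**Corollary 4.1:** *Let $C=\mathcal H$ be infinite-dimensional, $\Gamma\ge1$, and $N\ge3\Gamma/c_0$. Suppose that a deterministic method with $N$ calls and $w_0=x_0$ guarantees*

$$f(x_N)-f^*\le\Gamma LR^2/N^2\qquad\forall f\in\mathcal F(L,R).$$

*Put $w_N=x_N$. Then there is $f\in\mathcal F(L,R)$ with a unique minimizer $z$ such that, for some $m<n\le N$,*

$$\|w_n-z\|^2>\|w_m-z\|^2+(c_0/3)^8\,\Gamma^{-4}R^2 .$$

**Proof:** Regard the points $w_n$ as the iterates, so that the radius is $0$. Take $Q=N^2/\Gamma$ and $P=(3/c_0)^4\Gamma^2$. Both $c_0Q$ and $c_0P^{1/4}Q^{1/2}$ are at least $3N>N+1$. The amplitude hypothesis of Theorem 3.3 must therefore fail for $\rho=R/P$. ■

### 4.2. Signal recovery with monotone mean squared error

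The model in [1, Example 5.3] has $f(u)=\frac12\|\mathbf Bu-\mathbf y\|^2$ and $C=\{u\in\mathbb R^n:\|u\|_1\le t\}$. The vector $\mathbf Bz$ is the same for all $z\in\Omega$, and optimality gives $f(u)-f^*\ge\frac12\|\mathbf Bu-\mathbf Bz\|^2$ on $C$. Hoffman's error bound for polyhedra [21] then gives $\mu\in(0,L]$ such that

$$f(u)-f^*\ge\frac\mu2\operatorname{dist}(u,\Omega)^2\qquad\forall u\in C. \tag{15}$$

Under this condition, removing the oscillation adds only a cost that is independent of the final accuracy.

**Corollary 4.2:** *Let $f\in\mathcal F(L,R)$ satisfy (15), with $L$, $R$ and $\mu\le L$ known. Put $\kappa=L/\mu$, and let $0<\rho\le R$ and $0<\nu<R$. There is a Fejér monotone method with radius $\rho$ that reaches $\operatorname{dist}(x_N,\Omega)\le\nu$ with*

$$N\lesssim\sqrt\kappa\,\log(2R/\nu)+P^{1/4}\sqrt\kappa+P\log^3(2\kappa).$$

**Proof:** For $0\le j<\lceil\log_2(R/\nu)\rceil$, run Algorithm 3.2 with $\bar S=\infty$ from the current point, using

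$$R_j=2^{-j}R,\qquad\varepsilon_j=\mu R_j^2/8,\qquad\rho_j=\min\{\rho,R_j\}.$$

By (15), run $j$ ends within $R_{j+1}$ of $\Omega$. Its parameters are $Q=8\kappa$ and $\max\{1,2^{-j}P\}$ in place of $P$. Sum the bounds of Theorem 3.1 and use $\log^3(16\kappa)\lesssim\sqrt\kappa$. ■

Thus the mean squared error with respect to every LASSO solution can be made nonincreasing while the accelerated linear rate is retained.

## 5. Conclusions

For smooth convex minimization, the oscillation noted in [1] can be removed completely, but the optimal worst-case complexity cannot be kept uniformly in the radius. At sufficiently high accuracy, deterministic methods in infinite dimensions pay a factor of order $(R/\rho)^{1/4}$ for Fejér monotonicity with radius $\rho$. They pay a factor of order $\delta^{-1/8}$ for limiting the amplitude of their evaluation points to $\delta R^2$.

The results concern gradient operators and do not cover general pseudomonotone variational inequalities. The lower bound does not cover randomized methods, and a logarithmic gap remains in Corollary 3.1(i) when $\varepsilon>L\rho^2$. The algorithm requires $L$ and $R$. Its constants were chosen to simplify the proofs, and it has not been tested numerically.
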